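# Tight Limits on Jointly Optimizing Throughput and Delivery Cost in Tiered Lossy Cache Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chu, Yu, Lui and Lin showed that throughput and routing cost can conflict in a lossy cache network, and asked when the two go together. We determine the worst-case size of this conflict in *tiered* networks, where routes are fixed, all routes cross the same sequence of tiers, and links of the same hop share their loss rates and weight. Placements may be random, and guarantees hold in expectation. We first prove that time sharing between two placements attains a fraction $4/(5-\beta)\ge 4/5$ of both the optimal throughput gain and the optimal routing cost gain. Here $\beta\in[0,1]$ is an explicit function of the link parameters, and the fraction is tight for every $\beta$. We then consider placements that must serve all loss rates, link weights and tradeoff coefficients at once. The best ratio that can be guaranteed tends to $2/e$ as caches grow, and no cache size allows more. Finally, for arbitrary cache sizes, we compute such a placement with ratio $1-1/e-\varepsilon$ in polynomial time. This improves on the $1/2$ given by greedy placement and is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.**

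***Index Terms*— Cache optimization, throughput, routing cost, simultaneous approximation, lower bounds.**

## I. Introduction

Caches are commonly deployed in tiers, such as devices, gateways, edge sites and regional data centers. When links drop packets, a copy near the user serves two purposes: the request is more likely to be satisfied, and satisfying it costs less.

Chu, Yu, Lui and Lin [1] formalized these purposes as *throughput* and the *routing cost for satisfied requests* (RCS). Under fixed routing, they reduced any weighted sum of the two gains to the caching gain problem of Ioannidis and Yeh [2], and so obtained a $(1-1/e)$-approximation.

One issue left by this result is that a good weighted sum may hide a poor value of either metric. An example in [1] shows that the two optima can differ, while its simulations found the metrics strongly correlated. Characterizing this relationship is posed as an open problem in [1, Sec. VI-B]. We study a quantitative form of it: how much of *both* optima can always be obtained?

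A second issue is that the computed placement depends on the loss rates, the link weights and the tradeoff coefficient $\alpha$. Loss rates may change much faster than caches can be refilled, so one would like a *universal* placement that is good for all of these parameters. In a tiered network, greedily filling the caches tier by tier gives a universal ratio of $1/2$, by the classical analysis in [5]. We know of no better bound in earlier work.

We address both issues for tiered networks with fixed routes and equal links within each hop. As in [1] and [2], placements may be random. Our contributions are as follows.

1) We prove that the exact worst-case fraction of the two optimal gains that is attainable together is $4/(5-\beta)$, where $\beta$ measures how nearly proportional the two gains of a hit are across tiers (Theorem 1).

2) We prove that a universal placement with ratio $(2/e)(1-1/\sqrt C)$ exists whenever all nonzero capacities are at least $C$ (Theorem 2).

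3) For every cache size, we construct networks in which no universal placement has ratio $2/e+\varepsilon$. This holds regardless of running time, even if only throughput matters and the only unknown is which hop is lossy (Theorem 3).

4) We give a polynomial-time algorithm with universal ratio $1-1/e-\varepsilon$ for all capacities (Theorem 4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm beats $1-1/e$ by a constant even when all parameters are known (Theorem 5). Knowing them therefore does not improve the worst-case ratio of efficient algorithms.

Section II describes the model, and Section III contains the results and proofs. Section IV evaluates the first bound numerically. Section V discusses related work, and Section VI concludes.

## II. Model and Problem Description

### A. Model

The nodes are divided into cache tiers $V_1,\dots,V_L$ and a set $V_{L+1}$ of servers. Items have unit size, and cache node $v$ has integer capacity $C_v\ge0$. A *placement* is a binary array $X=[x_{vi}]$ with $\sum_i x_{vi}\le C_v$ for all $v$. A *random placement* is a distribution over placements, and can be realized by time sharing.

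A request $r$ has a rate $\lambda_r$, an item $i(r)$, and a fixed path $(p_1(r),\dots,p_{L+1}(r))$ with $p_j(r)\in V_j$. The last node permanently stores $i(r)$. Paths may merge and split arbitrarily. Let $h_r(X)\le L+1$ be the first tier in which $r$ finds its item.

In [1], an item and a source determine the path. Any of our instances can be put in that form by prepending private zero-capacity sources on lossless links, which changes none of the gains below.

Every link from $V_k$ to $V_{k+1}$, called *hop* $k$, loses requests with probability $f_k<1$, loses data with probability $f'_k<1$, and has weight $w_k>0$. We call these numbers the *link profile*. By [1, Eqs. (7), (13)], a request answered in tier $j$ has success probability and RCS equal to
$$
A_j=\prod_{k<j}(1-f_k)(1-f'_k),\qquad R_j=\sum_{k<j}\frac{w_k}{\prod_{l<k}(1-f'_l)} .
$$
Compared with reaching the server, a hit in tier $j$ thus gains $t_j=A_j-A_{L+1}$ in throughput and $c_j=R_{L+1}-R_j$ in cost.

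### B. Problem Formulation

A *reward vector* is a sequence $z_1\ge\dots\ge z_L\ge z_{L+1}=0$. Let $B_k=z_k-z_{k+1}$, and let $H_k(X)$ be the total rate of requests with $h_r(X)\le k$. Define
$$
F_z(X)=\sum_r\lambda_r z_{h_r(X)}=\sum_{k=1}^L B_kH_k(X). \tag{1}
$$
The throughput gain is $TG=F_t$, and the routing cost gain is $CG=F_c$. The fixed-routing objective of [1] is $\alpha TG+(1-\alpha)CG$, for which the $B_k$ are the virtual weights of that paper. A star denotes the maximum over all placements, as in $H_k^*$.

A random placement $X$ is ***$\rho$-universal*** if $\mathrm E[F_z(X)]\ge\rho F_z^*$ for every reward vector $z$. In particular, it is a $\rho$-approximation for every link profile and every $\alpha$.

*Lemma 1:* Fix $f\in(0,1)$. The following are equivalent:

(a) $X$ is $\rho$-universal.

(b) $\mathrm E[TG(X)]\ge\rho\,TG^*$ whenever one hop has $f_k=f$ and all other loss rates are zero.

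(c) $\mathrm E[H_k(X)]\ge\rho H_k^*$ for all $k$.

*Proof:* Clearly (a) implies (b). The profile in (b) gives $TG=fH_k$, so (b) implies (c). Finally, (c) and (1) give $\mathrm E[F_z(X)]\ge\rho\sum_kB_kH_k^*\ge\rho F_z^*$. □

*Lemma 2:* Let $\phi_1,\dots,\phi_m$ be continuous concave functions on a compact convex subset of Euclidean space. Suppose that for all $B_1,\dots,B_m>0$, some point satisfies $\sum_kB_k\phi_k\ge0$. Then some point satisfies $\phi_k\ge0$ for all $k$.

*Proof:* By compactness, the hypothesis extends to nonnegative weights. Apply the minimax theorem to $\sum_kB_k\phi_k$, with $B$ ranging over the simplex. □

When all $B_k$ are positive, we define $k(u)$ for $u\in(0,z_1]$ by
$$
z_{k(u)+1}<u\le z_{k(u)}. \tag{2}
$$
Thus $k(u)=k$ on an interval of length $B_k$, and $j\le k(u)$ if and only if $u\le z_j$.

## III. Solution

### A. Throughput Versus Routing Cost

Fix a link profile with at least one lossy hop, since otherwise $TG\equiv0$. Define its *alignment* as
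$$
\beta=\frac{\min_{j\le L}t_j/c_j}{\max_{j\le L}t_j/c_j}\in[0,1].
$$

*Theorem 1:* Let $\rho=4/(5-\beta)$. Every tiered network with alignment $\beta$ has a random placement $Z$, supported on at most two placements, with
$$
\mathrm E[TG(Z)]\ge\rho\,TG^*\quad\text{and}\quad \mathrm E[CG(Z)]\ge\rho\,CG^*.
$$
For no $\beta$ can $\rho$ be replaced by a larger constant, even when $L=2$.

*Proof:* Multiplying $t$ and $c$ by separate positive constants does not change $\beta$. By Lemma 2, it suffices to find, after any such rescaling, a random placement with $\mathrm E[F_z]\ge\rho(F_t^*+F_c^*)$, where $z=t+c$. The claim on the support then follows because the attainable pairs $(\mathrm E[TG],\mathrm E[CG])$ form a convex polygon, each point of which is dominated by a point on an edge.

*Step 1: Mixing probabilities.* We show that for each $j\le L$ there is $\theta_j\in[0,1]$ such that, for all $j\le k\le L+1$,
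$$
\theta_jz_j+(1-\theta_j)z_k\ge\rho(t_j+c_k), \tag{3}
$$
$$
(1-\theta_j)z_j+\theta_jz_k\ge\rho(c_j+t_k). \tag{4}
$$
Fix $j$ and normalize so that $t_j+c_j=1$. For $k\ge j$, put $x_k=t_jc_k-c_jt_k$. Then
$$
c_k=c_jz_k+x_k,\qquad t_k=t_jz_k-x_k.
$$
Let $x^+$ and $x^-$ be the largest and smallest $x_k$. Since $x_j=x_{L+1}=0$, we have $x^-\le0\le x^+$, and both are attained at indices at most $L$. We claim that
$$
x^+-x^-\le(1-\beta)/4. \tag{5}
$$

If $t_j=0$, every $x_k$ vanishes. Otherwise set $a_k=t_k/t_j$ and $b_k=c_k/c_j$. These are nonincreasing sequences in $[0,1]$, and $x_k=t_jc_j(b_k-a_k)$. Choose $k,l\le L$ attaining $x^+$ and $x^-$, respectively. Then $b_k\ge a_k$, $b_k>0$, and $a_l\ge b_l>0$. The definition of $\beta$ gives $a_kb_l\ge\beta a_lb_k$. Hence:

- If $l\le k$, then $b_k-a_k\le b_l(1-a_k/b_k)\le b_l-\beta a_l$.
- If $k<l$, then $a_l-b_l\le a_k(1-b_l/a_l)\le a_k-\beta b_k$.

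In both cases $(b_k-a_k)+(a_l-b_l)\le1-\beta$. Since $t_jc_j\le1/4$, (5) follows.

Set $\theta_j=\rho(t_j+x^+)$. By (5), $1-\theta_j\ge\rho(c_j-x^-)\ge0$. The left side of (3) is therefore at least $\rho(t_j+x_k+c_jz_k)=\rho(t_j+c_k)$. The left side of (4) is at least $\rho(c_j-x_k+t_jz_k)=\rho(c_j+t_k)$.

*Step 2: The placement.* Let $X$ maximize $F_t$ and let $Y$ maximize $F_c$. Draw one uniform number $\omega\in[0,1]$. Tier $j$ copies $X$ if $\omega<\theta_j$, and copies $Y$ otherwise.

Consider a request with first hits in tier $j$ under $X$ and in tier $k$ under $Y$. We show that its expected reward is at least $\rho(t_j+c_k)$. If $j=k$, its reward is always at least $z_j=t_j+c_j$. If $j<k$, set $\theta_{L+1}=0$. The expected reward is then at least
$$
\theta_jz_j+\min\{1-\theta_j,1-\theta_k\}z_k .
$$
When the minimum is $1-\theta_j$, use (3). Otherwise $k\le L$, and we use $\theta_jz_j\ge\rho t_j$ and $(1-\theta_k)z_k\ge\rho c_k$, which are (3) and (4) with second index $L+1$. The case $k<j$ is symmetric. Summing over requests proves the guarantee.

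*Step 3: Tightness.* We may assume $\beta<1$. One source with capacity 1 requests item $a$ at rate $1-\beta$ and item $b$ at rate $2$. In tier 2, the path for $a$ crosses a node of capacity 0, and the path for $b$ crosses a node of capacity 1.

For small $\eta>0$, take $w_1=\eta$, $w_2=1-\eta$, and no data losses. Choose request losses so that $A_2=(1+\beta(1-\eta))/2$ and $A_3=1/2$. The alignment is $\beta$.

The objective $2TG+CG$ has $z_1=2$ and $z_2\le1+\beta$. Its value is $4$ if the source stores $b$, and at most $2(1-\beta)+2(1+\beta)=4$ otherwise. On the other hand, $2TG^*\ge2$ and $CG^*\ge(1-\beta)+2(1-\eta)$. A common fraction of the two optima is therefore at most $4/(5-\beta-2\eta)$. Let $\eta\to0$. □

*Remark:* Equality of links within a hop cannot be dropped. Let a source with capacity 1 request two items at equal rates, one over a lossy link of negligible weight and the other over a lossless link of weight 1. The common fraction then tends to $1/2$, which a coin flip between the two optima attains in any network.

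### B. Universal Placements

*Theorem 2:* Every tiered network whose nonzero capacities are all at least $C$ has a $\frac2e\left(1-\frac1{\sqrt C}\right)$-universal random placement.

*Proof:* Let $O^k$ maximize $H_k$. Fix positive weights $B_k$ with $z_1=\sum_kB_k=1$. By Lemmas 1 and 2, it suffices to construct $X$ with
$$
\mathrm E[F_z(X)]\ge\frac2e\Big(1-\frac1{\sqrt C}\Big)\sum_kB_kH_k(O^k). \tag{6}
$$

*Step 1: Construction.* For $s\ge0$, write $k_s=k(e^{-s})$, using (2). For $j\le k_s$, define $\tau_j(s)\in[0,1)$ by
$$
(1-\tau_j(s))\,z_j=e^{-s-\tau_j(s)}. \tag{7}
$$
The solution exists and is unique, because $(1-\tau)e^\tau$ decreases from 1 to 0 on $[0,1]$ and $e^{-s}\le z_j$.

Let $S_1$ have density $2(1-s)$ on $[0,1]$. Put $S_{n+1}=S_n+G_n$, where the gaps $G_n$ are independent and uniform on $[0,1]$. This renewal process has constant intensity 2, since the constant 2 solves its renewal equation $\mu(s)=2(1-s)^++\int_{(s-1)^+}^s\mu$. Thus, for measurable $\psi\ge0$,
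$$
\mathrm E\sum_n\psi(S_n)=2\int_0^\infty\psi(s)\,ds. \tag{8}
$$

Each item draws its own independent copy of this process. For every $n$ and every $j\le k_{S_n}$ with $G_n>\tau_j(S_n)$, the item *applies* to all tier-$j$ nodes that hold it in $O^{k_{S_n}}$. A node $v$ stores all its applicants if they fit. Otherwise it stores a uniformly random $C_v$ of them.

*Step 2: Applications are rarely rejected.* Let $v\in V_j$. Every $O^k$ stores at most $C_v$ items at $v$. By (8), the expected number of applicants is at most
$$
2C_v\int_{-\ln z_j}^\infty(1-\tau_j(s))\,ds=2C_v\int_0^1\tau\,d\tau=C_v,
$$
where (7) gives the substitution $ds=\frac{\tau}{1-\tau}\,d\tau$.

Condition on the whole process of one item that applies to $v$. The number $Q$ of other applicants is a sum of independent indicators, with mean and variance at most $C_v$. Hence $\mathrm E(Q-C_v)^+\le\frac12\mathrm E|Q-\mathrm EQ|\le\frac12\sqrt{C_v}$. The conditional probability of rejection is
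$$
\mathrm E\,\frac{(Q+1-C_v)^+}{Q+1}\le\frac{1+\sqrt{C_v}/2}{C_v+1}\le\frac1{\sqrt{C_v}}\le\frac1{\sqrt C}. \tag{9}
$$

*Step 3: The reward of a request.* Fix $r$ and consider the process of item $i(r)$. Let $U=\{s:h_r(O^{k_s})\le k_s\}$. For $s\in U$, put $j(s)=h_r(O^{k_s})$ and $\tau(s)=\tau_{j(s)}(s)$.

Let $N$ be the first $n$ with $S_n\in U$ and $G_n>\tau(S_n)$, or $\infty$ if there is none. If $N<\infty$, the item applies to the node of $r$ in tier $j(S_N)$. Let $J=z_{j(S_N)}$ in that case, and let $J=0$ otherwise.

The event $E_n=\{N\ge n,\ S_n\in U\}$ depends only on $S_1,\dots,S_n$, and $G_n$ is independent of these. So (7) gives
$$
\mathrm E[J]=\mathrm E\sum_n\mathbf 1_{E_n}\,e^{-S_n-\tau(S_n)}. \tag{10}
$$

We compare $J$ with $J'=\sum_n\mathbf 1[S_n\in U]\,e^{-S_n-1}$. By (8) and (2),
$$
\mathrm E[J']=\frac2e\int_Ue^{-s}ds=\frac2e\sum_kB_k\,\mathbf 1[h_r(O^k)\le k]. \tag{11}
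$$
Splitting $J'$ at the index $N$ yields
$$
J'\le\sum_n\mathbf 1_{E_n}\Big(e^{-S_n-1}+\mathbf 1[G_n>\tau(S_n)]\sum_{m>n}e^{-S_m-1}\Big).
$$
Since $\mathrm E[e^{-G_n}]=1-1/e$, the inner sum has conditional expectation
$$
e^{-S_{n+1}-1}\sum_{l\ge0}(1-1/e)^l=e^{-S_{n+1}}
$$
given $S_1,\dots,S_{n+1}$. Averaging over $G_n$ and using (10), we obtain
$$
\mathrm E[J']\le\mathrm E\sum_n\mathbf 1_{E_n}e^{-S_n}\Big(e^{-1}+\int_{\tau(S_n)}^1e^{-g}dg\Big)=\mathrm E[J].
$$
By (9), the expected reward of $r$ is at least $(1-1/\sqrt C)\,\mathrm E[J]$. Combining this with (11) and summing over requests gives (6). □

### C. A Matching Lower Bound

*Theorem 3:* For every $\varepsilon>0$ and every integer $C\ge1$, there is a tiered network with caches of capacity $C$ in which no random placement is $(2/e+\varepsilon)$-universal.

By Lemma 1, every random placement in this network already fails for throughput alone, under a profile with a single lossy hop.

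*Proof:* Fix $n\ge2$, and put $q=n/(n+1)$ and $\delta=\ln(1/q)$, so that $n\delta<1$. Let $L$ be large and let $K=CL^2$. For $1\le j<m\le L$, put
$$
\xi_{jm}=q^{j-m}-1.
$$
Choose a positive integer $P$ such that all $d_{jm}=P\xi_{jm}$ are integers, and let $D=\max d_{jm}$.

*Step 1: The network.* Each tier has $D$ *shared* nodes, indexed by $\mathbb Z_D$. The items are the triples $(m,a,g)$ with $1\le m\le L$, $1\le a\le K$ and $g\in\mathbb Z_D$. We call $m$ the *class* of the item.

Item $(m,a,g)$ has total request rate $q^{-m}/(KD)$. This rate is divided equally among all paths that use:

- one of the shared nodes $g+1,\dots,g+d_{jm}$ in each tier $j<m$, and
- a node private to this item in each tier $j\ge m$.

Thus class $m$ has total rate $q^{-m}$. For now, every cache has capacity $KP$.

*Step 2: A bound for every placement.* Take $z_j=q^j$ for $j\le L$. Giving reward $z_m$ to all requests of class $m$ accounts for a total of 1 per class.

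A request of class $m$ earns more only through a copy in a shared node of some tier $j<m$. One such copy adds at most
$$
\frac{q^{-m}}{KD\,d_{jm}}\,(q^j-q^m)=\frac1{KDP}.
$$
The shared nodes of a tier hold at most $KDP$ copies. Therefore every placement satisfies
$$
\sum_kB_kH_k(X)=F_z(X)\le2L. \tag{12}
$$

*Step 3: A good placement for each $H_k$.* Let $\ell(x)=-x-\ln(1-x)$. This function increases on $[0,1)$ and satisfies
$$
\ell'(x)=e^{x+\ell(x)}-1.
$$
Put $k_0=\lfloor\ell(n\delta)/\delta\rfloor+1$, which depends only on $n$, and fix $k$ with $k_0\le k\le L-n$.

Classes $m\le k$ are served by their private nodes in tier $m$. We use the shared nodes of tiers $1,\dots,k$ for the classes $k<m<k+n$. To each $x\in[\delta,n\delta)$, assign
$$
m(x)=k+\lfloor x/\delta\rfloor,\qquad j(x)=k-\lfloor\ell(x)/\delta\rfloor\ge1.
$$
Let $\varphi_{jm}$ be $1/\delta$ times the length of $\{x:j(x)=j,\ m(x)=m\}$. Then $\sum_j\varphi_{jm}=1$ for each of these classes. Also $\xi_{j(x)m(x)}\le e^{x+\ell(x)}-1=\ell'(x)$, so for every $j$,
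$$
\sum_m\varphi_{jm}\xi_{jm}\le\frac1\delta\int_{\{x:\,j(x)=j\}}\ell'(x)\,dx\le1. \tag{13}
$$

For each of these classes $m$, allot $\lfloor K\varphi_{jm}\rfloor$ values of $a$ to tier $j$, using different values for different tiers. For every allotted $a$ and every $g$, store $(m,a,g)$ at all of its $d_{jm}$ nodes in tier $j$. Each shared node of tier $j$ receives $\sum_m\lfloor K\varphi_{jm}\rfloor d_{jm}$ items, which is at most $KP$ by (13).

At most $L$ values of $a$ are left over in each class. Since $B_k=(1-q)q^k$, we get
$$
B_kH_k^*\ge\Big(1-\frac LK\Big)B_k\sum_{m=1}^{k+n-1}q^{-m}=\Big(1-\frac LK\Big)\big(q^{1-n}-q^k\big). \tag{14}
$$

*Step 4: Conclusion.* Sum (14) over $k$, using $\sum_{k\ge1}q^k=n$, and compare with (12). Any $\rho$-universal placement must satisfy
$$
\rho\le\frac{2L}{(1-L/K)\big((L-n-k_0)(1+1/n)^{n-1}-n\big)}.
$$
Letting $L\to\infty$ and then $n\to\infty$, the right side tends to $2/e$.

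Finally, replace each cache by a chain of $M=KP/C$ caches of capacity $C$. The function $H_{kM}$ of the new network equals $H_k$ of the old network, evaluated on the union of the contents of each chain. The bound therefore carries over. □

### D. Polynomial-Time Algorithm

Theorems 1 and 2 start from exact optima, which are NP-hard to compute. Substituting approximate optima would multiply their ratios by $1-1/e$. The following algorithm avoids this product.

Let $\gamma=1-1/e$. Let $\mathcal D$ be the set of arrays $y=[y_{vi}]$ with entries in $[0,1]$ and $\sum_iy_{vi}\le C_v$. Write $y_{r,j}$ for the entry of node $p_j(r)$ and item $i(r)$. Define
$$
\Lambda_k=\max_{y\in\mathcal D}\sum_r\lambda_r\min\Big\{1,\sum_{j\le k}y_{r,j}\Big\},\qquad
\Phi_k(y)=\sum_r\lambda_r\Big(1-e^{-\sum_{j\le k}y_{r,j}}\Big).
$$
Here $\Lambda_k\ge H_k^*$ is the linear relaxation used in [1]–[4], and $\Phi_k$ is concave.

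*Lemma 3:* Some $y\in\mathcal D$ satisfies $\Phi_k(y)\ge\gamma\Lambda_k$ for all $k$.

*Proof:* Let $y^k$ attain $\Lambda_k$, and fix positive weights $B_k$. By Lemma 2, it suffices to find $y\in\mathcal D$ with $\sum_kB_k\Phi_k(y)\ge\gamma\sum_kB_k\Lambda_k$. For $v\in V_j$, set
$$
y_{vi}=\int_0^{z_j}\frac{\gamma}{z_j-\gamma u}\;y^{k(u)}_{vi}\,du. \tag{15}
$$
The kernel integrates to $-\ln(1-\gamma)=1$, so $y\in\mathcal D$.

Fix a request $r$, and let $m(u)=\min\{1,\sum_{j\le k(u)}y^{k(u)}_{r,j}\}$. For $j\le k(u)$, choose numbers $a_j(u)\in[0,y^{k(u)}_{r,j}]$ that sum to $m(u)$ and depend on $u$ only through $k(u)$. Put $\nu_j(u)=\gamma a_j(u)/(z_j-\gamma u)$ for $u\le z_j$, and $\nu_j(u)=0$ otherwise. Define
$$
M_k(u)=\sum_{j\le k}\int_0^u\nu_j,\qquad W(u)=\sum_kB_k\big(1-e^{-M_k(u)}\big).
$$
By (15), request $r$ contributes at least $\lambda_rW(z_1)$ to $\sum_kB_k\Phi_k(y)$.

Since $\sum_{k\ge j}B_k=z_j$, at all but finitely many points we have
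$$
W'(u)=\sum_j\nu_j(u)\sum_{k\ge j}B_ke^{-M_k(u)}\ge\gamma\sum_{j\le k(u)}a_j(u)\,\frac{z_j-W(u)}{z_j-\gamma u}. \tag{16}
$$

Let $\Delta(u)=W(u)-\gamma\int_0^um$. This function is continuous and piecewise smooth, and $\Delta(0)=0$. Wherever $\Delta(u)<0$, we have $W(u)<\gamma u$ because $m\le1$, and then (16) gives $\Delta'(u)\ge0$. Hence $\Delta$ never becomes negative, and
$$
W(z_1)\ge\gamma\int_0^{z_1}m=\gamma\sum_kB_k\min\Big\{1,\sum_{j\le k}y^k_{r,j}\Big\}.
$$
Multiply by $\lambda_r$ and sum over requests. □

*Algorithm Overview:* The algorithm reads only the routes, rates and capacities.

(1) Compute $\Lambda_1,\dots,\Lambda_L$ by linear programming. Ignore indices with $\Lambda_k=0$.

(2) Maximize the concave function $\min_k\Phi_k(y)/\Lambda_k$ over $\mathcal D$, to additive error $\varepsilon$.

(3) Independently at each node $v$, lay half-open intervals of lengths $y_{vi}$ end to end. Draw $\omega_v$ uniformly from $[0,1)$, and store the items whose intervals meet $\omega_v+\mathbb Z$.

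*Theorem 4:* For every tiered network and every $\varepsilon>0$, the algorithm produces a $(1-1/e-\varepsilon)$-universal random placement in time polynomial in the input size and $1/\varepsilon$.

*Proof:* Delete the variables of zero-capacity nodes. A partial derivative of $\Phi_k$ is at most the rate that the corresponding single copy serves within $k$ tiers, and hence at most $\Lambda_k$. Projected subgradient ascent therefore performs step (2) in polynomial time. By Lemma 3, its output has $\Phi_k(y)\ge(\gamma-\varepsilon)\Lambda_k$ for all $k$.

Step (3) stores at most $C_v$ items at $v$, and stores item $i$ with probability $y_{vi}$. Request $r$ misses in the first $k$ tiers with probability $\prod_{j\le k}(1-y_{r,j})\le e^{-\sum_{j\le k}y_{r,j}}$. Thus $\mathrm E[H_k]\ge\Phi_k(y)\ge(\gamma-\varepsilon)H_k^*$, and Lemma 1 applies. □

*Remark:* Randomization is necessary here. In the two-item network of Theorem 1, give $a$ rate 1 and $b$ rate $(1+\sqrt5)/2$. Every deterministic placement then has ratio at most $(\sqrt5-1)/2<1-1/e$ for $H_1$ or for $H_2$.

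The matching hardness uses a standard set cover argument (see [13], [14]). We include it to show that it applies to tiered networks with large caches.

*Theorem 5:* Fix $C\ge1$ and $0<\varepsilon<1/e$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\mathrm E[H_L]\ge(1-1/e+\varepsilon)H_L^*$ on all tiered networks whose nonzero capacities are at least $C$.

*Proof:* For every fixed $\eta>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\eta)\ln n$ [6]. Take an instance with sets $T_j$, $j\in\mathbb Z_L$. We may assume that its optimum $\kappa$ is known, by trying all values.

Each tier has a main node of capacity $\kappa C$ and a bypass node of capacity 0. The items are the pairs $(g,a)$ with $g\in\mathbb Z_L$ and $1\le a\le C$. For each item $(g,a)$ and each element $x$, create a unit-rate request that uses the main node of tier $j$ exactly when $x\in T_{j+g}$. Storing $(g,a)$ in the tiers $j$ for which $T_{j+g}$ belongs to a fixed optimal cover is feasible and serves every request.

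Run the supposed algorithm, pick a uniformly random item $(g,a)$, and select the sets $T_{j+g}$ for the tiers $j$ that store it. In expectation, at most $\kappa$ sets are selected. The expected fraction of elements left uncovered is at most $1/e-\varepsilon=e^{-\sigma}$, where $\sigma>1$.

Repeat this on the uncovered elements for $\lceil(\ln n)/\sigma\rceil$ rounds in total, and then cover each remaining element by one set. The expected size of the cover is at most $\kappa((\ln n)/\sigma+2)$. For large $n$, Markov's inequality and repetition give a $(1-\eta)\ln n$ approximation with high probability, for a fixed $\eta>0$. □

## IV. Numerical Evaluation

Suppose that all links have the same weight and deliver a packet with probability $s<1$ in each direction. Then $t_j=s^{2j-2}-s^{2L}$, and $c_j$ is proportional to $s^{-L}-s^{1-j}$. Hence $t_j/c_j$ is proportional to $s^{j-1}(s^{j-1}+s^L)$, and
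$$
\beta=\frac{s^{2L-2}(1+s)}{1+s^L}.
$$
Table I lists the resulting guarantee of Theorem 1, rounded down. The values hold for all demands, capacities and tiered routes.

TABLE I. FRACTION OF BOTH OPTIMAL GAINS THAT IS ALWAYS ATTAINABLE

| Cache tiers | 1% loss | 5% loss | 10% loss | 30% loss |
|---|---|---|---|---|
| $L=2$ | 0.996 | 0.981 | 0.963 | 0.900 |
| $L=4$ | 0.989 | 0.950 | 0.911 | 0.826 |
| $L=8$ | 0.975 | 0.903 | 0.851 | 0.801 |

The conflict is thus mild at moderate depth and loss. This agrees with the correlation reported in [1], although those simulations use unequal links and general topologies, which our theorems do not cover.

## V. Related Work

The closest work is [1], from which we take both metrics and the decomposition (1). Its guarantee, like those in [2] and [3], rests on the relaxation of Ageev and Sviridenko [4] and concerns one objective at a time. Work on hierarchical caching, such as [7] and [8], also fixes the objective.

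Chekuri, Vondrák and Zenklusen [9] treat a constant number of monotone submodular objectives over a matroid. They attain $1-1/e-\varepsilon$ times any vector of targets that one solution can meet. Theorem 4 attains this factor against $(H_1^*,\dots,H_L^*)$, although Theorem 3 shows that this vector can be far from attainable.

Several of our tools come from elsewhere. Proving bicriteria existence results by splicing optimal solutions goes back to Stein and Wein [10], and Aslam et al. [11] randomized the splice. The concave function $\Phi_k$ appears in the Poisson rounding of Dughmi, Roughgarden and Yan [12]. To our knowledge, the renewal construction, the network of Theorem 3, and the mixture (15) are new.

By Lemma 1, universal placement amounts to allocating cache slots in a known order with an unknown stopping point. In the related online welfare problem, where future arrivals are also unknown, $1/2$ is optimal in polynomial time for coverage valuations unless $\mathrm{NP}=\mathrm{RP}$ [15]. Two recent papers compare against every prefix optimum of a known submodular instance. In [16], the algorithm chooses the order of the elements under a growing cardinality budget. In [17], it maintains a solution of bounded size and may replace elements. In our problem the network fixes the order, each cache has its own budget, and nothing is replaced.

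## VI. Conclusion and Future Work

### A. Conclusion

We obtained three tight constants for random placements in tiered networks with fixed routes and equal links within each hop. A fraction $4/(5-\beta)$ of the optimal throughput gain and the optimal cost gain is attainable together. A fraction tending to $2/e$, as caches grow, is attainable for all link profiles at once. In polynomial time, the universal threshold is $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same as for a single known objective.

### B. Future Work

For unit-size caches, our results place the best universal ratio between $1-1/e$ and $2/e$, and its exact value is open. The lower bound of Theorem 3 uses many tiers and routes that split, so shallow networks or single-server trees may allow more. It is also open whether Theorem 4 can be achieved by a distributed algorithm that does not know the demand.

## References

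[1] W. Chu, Z. Yu, J. C. S. Lui, and Y. Lin, "Jointly optimizing throughput and content delivery cost over lossy cache networks," *IEEE Trans. Commun.*, 2021, doi: 10.1109/TCOMM.2021.3061685.

[2] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *Proc. ACM SIGMETRICS*, 2016.

[3] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[4] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combinat. Optim.*, vol. 8, no. 3, 2004.

[5] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Program. Stud.*, vol. 8, 1978.

[6] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

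[7] S. Borst, V. Gupta, and A. Walid, "Distributed caching algorithms for content distribution networks," in *Proc. IEEE INFOCOM*, 2010.

[8] K. Poularakis and L. Tassiulas, "On the complexity of optimal content placement in hierarchical caching networks," *IEEE Trans. Commun.*, vol. 64, no. 5, 2016.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. IEEE FOCS*, 2010.

[10] C. Stein and J. Wein, "On the existence of schedules that are near-optimal for both makespan and total weighted completion time," *Oper. Res. Lett.*, vol. 21, 1997.

[11] J. Aslam, A. Rasala, C. Stein, and N. Young, "Improved bicriteria existence theorems for scheduling," in *Proc. ACM-SIAM SODA*, 1999.

[12] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. ACM STOC*, 2011.

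[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[14] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[15] M. Kapralov, I. Post, and J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," in *Proc. ACM-SIAM SODA*, 2013.

[16] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz, "Incremental submodular maximization: Better than greedy," arXiv:2606.28558, 2026.

[17] E. Balkanski, P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "Consistent submodular maximization with full foresight," arXiv:2611.06223, 2026.
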